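# Optimal gain–loss hedges for European claims in discrete time and in martingale markets

Claude

*Autonomous unpublished manuscript*

The gain–loss hedging value of a European claim is known to be a maximum over martingale measures with restricted densities. This does not say whether any strategy hedges the claim at that value. We study the question for integrable claims, finitely many assets and a finite horizon. In a discrete-time market without gain–loss opportunities, an optimal hedge exists if and only if the value is Lipschitz from the right at the chosen threshold. In continuous time, let prices be local martingales under the benchmark measure, with arbitrary jumps. Then every claim lying between two replicable claims has an optimal hedge. For every integrable claim in such a market, one strategy, stopped at wider and wider barriers, attains the value in the limit. Examples show that these restrictions cannot simply be dropped.

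**Keywords:** European claims; gain–loss hedging; optimal strategies; martingales; stochastic integrals

## 1. Introduction

Gain–loss hedging of a European claim asks for two things. The first is the least capital from which the seller can trade so that the expected surplus over the claim is at least $\lambda$ times the expected shortfall. The second is a strategy that achieves this. The threshold $\lambda\ge1$ is fixed in advance, and expectations are taken under a benchmark measure. The criterion is due to Bernardo and Ledoit [3], and its price never exceeds the cost of superhedging.

The first half of the problem is well understood. Pınar, Altay-Salih and Camcı [13] treated finite state spaces by linear programming. Pınar [12, Theorem 3] showed, in discrete time on a general probability space, that the infimum of the sufficient capitals is a maximum over martingale measures. Biagini and Pınar [4] extended the duality theory to semimartingales, and Arduca and Munari [2] treated general acceptance sets and frictions.

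Less is known about the second half. In discrete time, the existence theorems of Pennanen and Perkkiö [11] can be applied when $\lambda$ strictly exceeds the best gain–loss ratio $\lambda^*$ of the market. In continuous time, the usual existence arguments rely on a lower bound for wealth, as in [7], or on the Inada conditions, as in [14]. The gain–loss criterion offers neither. It bounds optimizing sequences only in $L^1$, and Biagini and Pınar showed that this lack of compactness can prevent the best ratio from being attained.

In this note we turn the infimum in Pınar's theorem into a minimum in two settings. In discrete time, we give a necessary and sufficient condition for attainment under the hypothesis of that theorem (Theorem 3). The condition holds for $\lambda>\lambda^*$, and it decides the remaining case $\lambda=\lambda^*$ claim by claim. Our main result (Theorem 4) concerns continuous time, with a benchmark under which the finitely many prices are local martingales. This is the case of a risk-adjusted benchmark, as in [3], that is consistent with the traded assets. We prove attainment for all claims lying between two replicable claims, and attainment up to stopping, with an explicit error bound, for all integrable claims. No condition is placed on the jumps, and wealth need not be bounded below. Counterexamples show that no tail condition on the claim can replace the replicable bounds. They also show that both conclusions can fail for a benchmark arbitrarily close to a martingale measure.

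The proof takes limits of strategies rather than of terminal wealths. It rests on a compactness lemma for $L^1$-bounded stochastic integrals and on a Fatou inequality under pointwise convergence of integrands. The closest earlier result is the compactness principle of Delbaen and Schachermayer [6] for $\mathcal H^1$-bounded martingales. Convergence of convex combinations on an exhausting sequence of predictable sets has also been studied by Melnikov [10]. To our knowledge, the Fatou inequality and the resulting $L^1$ projection theorem (Theorem 2) are new.

## 2. Background

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, with $0<T<\infty$, $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Expectations refer to the benchmark $\mathbb P$ unless otherwise indicated. For $Y\in L^1$, we write $Y_t$ for the càdlàg martingale $\mathbb E[Y|\mathcal F_t]$. Stopping times take values in $[0,T]$. A property holds *locally* if it holds up to each member of an increasing sequence of stopping times $\rho_n$ with $\mathbb P[\rho_n=T]\to1$.

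The risk-free asset has price one. The risky prices form an $\mathbb R^d$-valued semimartingale $S$ such that $\sup_{s\le t}|S_s|$ is locally integrable. This covers every local martingale. It also covers the market of [12], which is *in discrete time*: $T$ is an integer, $\mathcal F_t=\mathcal F_{\lfloor t\rfloor}$ and $S_t=S_{\lfloor t\rfloor}$.

A *strategy* is a predictable $S$-integrable process $\xi$, with gains $G_t(\xi)=\int_0^t\xi\,dS$. It is *admissible*, written $\xi\in\Xi$, if the variables $G_\tau(\xi)$ are uniformly integrable as $\tau$ ranges over stopping times. Put
$$K=\{G_T(\xi):\xi\in\Xi\}.$$
A claim is *replicable* if it belongs to $\mathbb R+K$.

In the proofs we may, and do, assume that $\sup_t|S_t|\in L^1$. To arrange this, replace $S$ by $\sum_nc_n(S^{\rho_n}-S^{\rho_{n-1}})$, with $\rho_0=0$ and sufficiently small constants $c_n>0$. This changes neither the set of gains processes nor the equivalent local martingale measures.

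We use the following standard facts.

* **(F1)** An integral with respect to a local martingale is a local martingale if, locally, its jumps are bounded below by an integrable variable [1]. By stopping at exit times, one sees that it is a martingale if its values at stopping times are uniformly integrable. It is a supermartingale if their negative parts are.
* **(F2)** In discrete time, an integral with respect to a martingale is a martingale if its terminal value has an integrable negative part [8].
* **(F3)** On a finite measure space, let $f_n\ge0$ have a convex hull that is bounded in measure. Then some *forward convex combinations*, that is, elements of $\operatorname{conv}(f_n,f_{n+1},\dots)$, converge almost everywhere to a finite limit [5, Lemma A1.1]. By repeated application, the same conclusion holds for $L^1$-bounded sequences with values in $\mathbb R^d$.

For $\lambda\ge1$, set $u_\lambda(y)=y^+-\lambda y^-$. The market is free of $\lambda$-gain–loss opportunities, or *$\lambda$-GLO-free*, if $\mathbb E[u_\lambda(G)]\le0$ for all $G\in K$. Let $\lambda^*$ be the infimum of such $\lambda$. A strategy $\xi\in\Xi$ *hedges* $H\in L^1$ from capital $x$ if
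$$\mathbb E[u_\lambda(x+G_T(\xi)-H)]\ge0.$$
The gain–loss hedging value $v^{gl}(\lambda)$ is the infimum of the capitals from which $H$ can be hedged.

Define
$$\mathcal Z(\lambda)=\{\eta\in L^\infty:\ 1\le\eta\le\lambda,\ \mathbb E[\eta G]=0\text{ for all }G\in K\},$$
and let $\mathcal P(\lambda)$ consist of the measures with density $\eta/\mathbb E[\eta]$, where $\eta\in\mathcal Z(\lambda)$. By (F1) and testing against buy-and-hold strategies, these are exactly the local martingale measures whose density has a multiple with values in $[1,\lambda]$. If such a measure exists in discrete time, (F2) shows that every strategy with finite expected terminal loss is admissible. Our value is therefore the one studied in [12].

The next result is Theorems 2 and 3 of [12] in discrete time, and is essentially contained in [4] in general. We include the short argument for our class of strategies.

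**THEOREM 1** *The market is $\lambda$-GLO-free if and only if $\mathcal P(\lambda)\ne\emptyset$. In that case, for every $H\in L^1$,*
$$v^{gl}(\lambda)=\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H].\tag{1}$$

*Proof* For $X\in L^1$, the number $\mathbb E[u_\lambda(X)]$ is the minimum of $\mathbb E[\eta X]$ over the weak\* compact convex set $\{1\le\eta\le\lambda\}$. Since $K$ is a vector space, the minimax theorem [15] gives
$$\Phi_\lambda(x):=\sup_{G\in K}\mathbb E[u_\lambda(x+G-H)]=\min_{\eta\in\mathcal Z(\lambda)}\mathbb E[\eta(x-H)],\tag{2}$$
where $\min\emptyset=+\infty$. Taking $x=0$ and $H=0$ proves the first assertion.

If $\mathcal Z(\lambda)\neq\emptyset$, the difference quotients of $\Phi_\lambda$ lie in $[1,\lambda]$. Its unique zero is $v^{gl}(\lambda)$ by the first expression in (2), and is the maximum in (1) by the second. ∎

The next section develops the limit theorems needed to attain the supremum in (2). Section 4 applies them to hedging.

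## 3. Limits of trading strategies

Throughout this section, $S$ is a local martingale. After the normalization above, it is a martingale with integrable supremum. We first show why limits of terminal gains are not enough.

*Example 1* Let $S_t=N_t-t$ on $[0,1]$, where $N$ is a standard Poisson process, and let $\xi^n=n1_{(0,1/n]}$. The gains $G_1(\xi^n)=nN_{1/n}-1$ are bounded in $L^1$. They converge almost surely to $-1$, as do all their forward convex combinations, and $-1\notin K$. The strategies, however, converge pointwise to the admissible strategy $0$.

**LEMMA 1** *Let $\xi^n\in\Xi$ satisfy $\mathbb E|G_T(\xi^n)|\le C$. There are $\theta^n\in\Xi$ and a strategy $\xi$ such that the processes $G(\theta^n)$ are forward convex combinations of the $G(\xi^n)$, $\theta^n\to\xi$ pointwise on $\Omega\times[0,T]$, and $G(\xi)$ is a local martingale.*

*Proof* We introduce a measure of the size of a position, bound it on sets where the gains are bounded, and then take convex combinations twice.

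*Step 1: the size of a position.* Put $\psi(y)=y^2\wedge|y|$. Let $S^c$ be the continuous martingale part of $S$, and let $\nu$ be the compensator of its jump measure. By [9, II.2.9 and II.2.29], there are a finite predictable increasing process $A$ starting at zero, a predictable non-negative definite matrix process $c$, and a predictable kernel $F$ such that
$$d\langle S^c\rangle_t=c_t\,dA_t,\qquad \nu(dt,dx)=F_t(dx)\,dA_t,\qquad \int\psi(|x|)F_t(dx)<\infty .$$
The function
$$g_t(z)=z^\top c_tz+\int\psi(z\cdot x)F_t(dx)$$
is predictable in $(\omega,t)$ and continuous in $z$. For every predictable $\theta$,
$$\mathbb E\Big[\int_0^T\theta^\top c\,\theta\,dA+\sum_{t\le T}\psi(\theta_t\cdot\Delta S_t)\Big]=\mathbb E\int_0^Tg(\theta)\,dA.\tag{3}$$
Moreover, $(\int_0^T\theta^\top d[S]\,\theta)^{1/2}$ is at most one plus the variable in brackets. A finite predictable increasing process is locally integrable. Hence, if $\int_0^Tg(\theta)\,dA<\infty$ a.s., then $\theta$ is a strategy and $G(\theta)$ is a local martingale. If this integral vanishes a.s., then $G(\theta)=0$.

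The zero set of $g_t$ is the kernel of the predictable matrix
$$c_t+\int\frac{xx^\top}{1+|x|^2}F_t(dx).$$
Let $\Pi_t$ be the orthogonal projection onto the range of this matrix, which is also predictable. Replacing $\xi^n$ by $\Pi\xi^n$ does not change its gains, so we assume $\xi^n=\Pi\xi^n$. Define the predictable process
$$w=1\wedge\inf\{g(\Pi q/|\Pi q|):\ q\text{ has rational coordinates},\ \Pi q\neq0\}.$$
It is strictly positive, because $g$ is continuous and positive on the compact unit sphere of the range of $\Pi$. Since $g(rz)\ge rg(z)$ for $r\ge1$,
$$w|z|\le1+g(z)\qquad\text{whenever }z=\Pi z.\tag{4}$$

*Step 2: an estimate.* Let $f(y)=\sqrt{1+y^2}$ and $\gamma_k=\frac12\min_{|y|\le k+1}f''(y)>0$. For $|y|\le k$ and all $h$,
$$f(y+h)-f(y)-f'(y)h\ge\gamma_k\psi(h).$$
This follows from Taylor's formula for $|h|\le1$, and then from convexity for $|h|>1$.

Let $\theta\in\Xi$, so that $G=G(\theta)$ is a martingale. Itô's formula gives $f(G)=1+\int f'(G_-)\,dG+J$, with the increasing process
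$$J=\tfrac12\int f''(G_-)\,\theta^\top c\,\theta\,dA+\sum\big(f(G)-f(G_-)-f'(G_-)\Delta G\big).$$
Since $f(y)\le1+|y|$, localization gives $\mathbb E[J_T]\le\mathbb E|G_T|$. Applying (3) to $\theta1_{\{|G_-|\le k\}}$, we obtain
$$\mathbb E\int_0^T1_{\{|G_-(\theta)|\le k\}}\,g(\theta)\,dA\le\frac{\mathbb E|G_T(\theta)|}{\gamma_k}.\tag{5}$$

*Step 3: convex combinations.* On the predictable sets, define
$$m(B)=\mathbb E\Big[\frac1{1+A_T}\int_0^T1_B\,dA\Big].$$
This measure has mass at most one. It is bounded by $\mathbb P\otimes dA$ and has the same null sets.

Any convex combination $W$ of the processes $|G(\xi^n)|$ is a non-negative submartingale. Doob's inequality gives
$$m(W_->a)\le\mathbb P\big[\sup_tW_t>a\big]\le C/a.\tag{6}$$
By (F3), there are forward convex combinations $W^n$ such that $W^n_-$ converges $m$-a.e. to a finite limit. Put $\Gamma=\liminf_nW^n_-$. By the second inequality in (6) and Fatou's lemma,
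$$\sup_t\Gamma_t\le\liminf_n\sup_tW^n_t<\infty\quad\text{a.s.}\tag{7}$$

Combine the $\xi^n$ with the same weights, and call the results $\tilde\xi^n$. Then $|G(\tilde\xi^n)|\le W^n$. The predictable sets $D_k=\{\sup_nW^n_-\le k\}$ increase to a set of full $m$-measure. By (4) and (5),
$$\sup_n\int_{D_k}w|\tilde\xi^n|\,dm\le1+C/\gamma_k.$$
Thus $(\tilde\xi^n)$ is bounded in $L^1(m')$, where
$$dm'=\sum_{k\ge1}2^{-k}(1+C/\gamma_k)^{-1}1_{D_k}w\,dm$$
defines a finite measure equivalent to $m$.

By (F3), some forward convex combinations $\theta^n$ of the $\tilde\xi^n$ converge $m$-a.e. Set all of them to zero on the predictable null set where convergence fails. By Step 1, this does not alter their gains. They now converge everywhere to a predictable process $\xi$.

*Step 4: integrability of the limit.* By construction, $\limsup_n|G_-(\theta^n)|\le\Gamma$ holds $m$-a.e. Fatou's lemma, the continuity of $g$ and (5) give
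$$\mathbb E\int_0^T1_{\{\Gamma<k\}}\,g(\xi)\,dA\le C/\gamma_k\qquad\text{for every }k.$$
By (7), it follows that $\int_0^Tg(\xi)\,dA<\infty$ a.s. Step 1 completes the proof. ∎

As Example 1 shows, the terminal gains need not converge to those of the limiting strategy. Nevertheless, the limiting strategy does at least as well.

**LEMMA 2** *If $\theta^n\in\Xi$ and $\theta^n\to0$ pointwise, then for every $Y\in L^1$,*
$$\mathbb E|Y|\le\liminf_n\mathbb E|Y+G_T(\theta^n)|.$$

*Proof* Let $B_n=\{|\theta^n|>1\}$, so that $1_{B_n}\to0$ pointwise. The quadratic variation of $G(\theta^n1_{B_n^c})$ is at most $\int_0^T(|\theta^n|^2\wedge1)\,d\operatorname{tr}[S]$. By Davis' inequalities and dominated convergence,
$$\mathbb E\sup_t|G_t(\theta^n1_{B_n^c})|\to0.$$
Hence $R^n=G(\theta^n1_{B_n})$ is a martingale, and it suffices to prove the assertion with $R^n_T$ in place of $G_T(\theta^n)$.

Put $\zeta_t=\mathbb E[\operatorname{sgn}Y|\mathcal F_t]$ and $M^n=\int1_{B_n}\,d\zeta$. As $\zeta$ is bounded, dominated convergence gives $\mathbb E\big[[M^n]_T\big]\to0$. Thus $\sup_t|M^n_t|\to0$ in $L^2$. Fix $\varepsilon>0$ and define
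$$\sigma_n=\inf\{t:|M^n_t|>\varepsilon\}\wedge T,\qquad \zeta^n=(\zeta-M^n)^{\sigma_n}.$$
Then $\zeta^n_T\to\operatorname{sgn}Y$ in probability.

We claim that $|\zeta^n|\le1+\varepsilon$. This is clear before $\sigma_n$. If $(\omega,\sigma_n)\in B_n$, then $\zeta-M^n$ does not jump at $\sigma_n$, and the bound persists. Otherwise $M^n$ does not jump at $\sigma_n$, so $|M^n_{\sigma_n}|\le\varepsilon$ and the bound holds again.

The martingale $\zeta^n-\zeta_0$ is an integral over $B_n^c$, whereas $R^n$ is an integral over $B_n$. Therefore $[\zeta^n,R^n]=0$, and $\zeta^nR^n$ is a local martingale. Its values at stopping times are uniformly integrable, so $\mathbb E[\zeta^n_TR^n_T]=0$. Consequently,
$$(1+\varepsilon)\,\mathbb E|Y+R^n_T|\ge\mathbb E[\zeta^n_T(Y+R^n_T)]=\mathbb E[\zeta_T^nY]\longrightarrow\mathbb E|Y|.$$
Let $\varepsilon\downarrow0$. ∎

**THEOREM 2** *Let $S$ be an $\mathbb R^d$-valued local martingale, let $Y\in L^1$, and put $\delta=\inf_{G\in K}\mathbb E|Y+G|$. There is a strategy $\xi$ such that $G(\xi)$ is a local martingale and*
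$$\mathbb E|Y_\tau+G_\tau(\xi)|\le\delta\qquad\text{for every stopping time }\tau.\tag{8}$$

*Proof* A minimizing sequence is bounded in $L^1$. Let $\theta^n$ and $\xi$ be given by Lemma 1. By convexity, $G_T(\theta^n)$ is still minimizing.

Suppose first that $G(\xi)$ stopped at $\tau$ is a martingale. Then the strategies $(\theta^n-\xi)1_{[0,\tau]}$ are admissible and tend to zero pointwise. Lemma 2, applied to the variable $Y_\tau+G_\tau(\xi)$, and Jensen's inequality give
$$\mathbb E|Y_\tau+G_\tau(\xi)|\le\liminf_n\mathbb E|Y_\tau+G_\tau(\theta^n)|\le\lim_n\mathbb E|Y+G_T(\theta^n)|=\delta.$$
For general $\tau$, apply this to $\tau\wedge\rho_j$, where $(\rho_j)$ localizes $G(\xi)$, and use Fatou's lemma. ∎

For $\delta=0$, the theorem reduces to Yor's result [16] that $K$ is closed in $L^1$.

## 4. Attainment in the dual representation for gain–loss hedging

Let the market be $\lambda$-GLO-free. Fix $H\in L^1$ and write $v=v^{gl}(\lambda)$.

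*Definition 1* An *optimal hedge* is an admissible strategy that hedges $H$ from capital $v$. A strategy $\xi$ is *optimal up to stopping* if there are stopping times $\tau_k$ with $\mathbb P[\tau_k<T]\to0$, and non-negative numbers $\varepsilon_k\to0$, such that $\xi1_{[0,\tau_k]}$ is admissible and hedges $H$ from capital $v+\varepsilon_k$.

An optimal hedge is optimal up to stopping, with $\tau_k=T$. Either notion constrains the maximizers in (1). Indeed, let $\eta\in\mathcal Z(\lambda)$ define a maximizer, and let $X=v+G-H$ with $G\in K$. Then $\mathbb E[\eta X]=0$, so
$$-\mathbb E[u_\lambda(X)]=\mathbb E[(\eta-1)X^++(\lambda-\eta)X^-].\tag{9}$$
If $\xi$ is optimal up to stopping and $G=G_{\tau_k}(\xi)$, the left side is at most $\lambda\varepsilon_k$. Restrict the non-negative integrand on the right to $\{\tau_k=T\}$ and let $k\to\infty$. This gives
$$\eta=1\ \text{ on }\{v+G_T(\xi)>H\},\qquad\eta=\lambda\ \text{ on }\{v+G_T(\xi)<H\}.\tag{10}$$

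We begin with discrete time, where the benchmark need not be a martingale measure. The last assertion below can also be obtained from [11], and the $L^1$ bound in its proof parallels [4, Lemma 3.2].

**THEOREM 3** *In a $\lambda$-GLO-free market in discrete time, the following are equivalent for $H\in L^1$:*

(a) *$H$ has an optimal hedge;*

(b) *there is a constant $b$ such that $v^{gl}(\mu)\le v^{gl}(\lambda)+b(\mu-\lambda)$ for all $\mu>\lambda$;*

(c) $\displaystyle\liminf_{\mu\downarrow\lambda}\frac{v^{gl}(\mu)-v^{gl}(\lambda)}{\mu-\lambda}<\infty$.

*They hold for every $H\in L^1$ if $\lambda>\lambda^*$.*

*Proof* Call a sequence $G^n\in K$ maximizing if $\mathbb E[u_\lambda(v+G^n-H)]\to\Phi_\lambda(v)=0$. We first show that an $L^1$-bounded maximizing sequence yields (a).

Apply Lemma 1 under a measure in $\mathcal P(\lambda)$. This change of measure affects neither admissibility nor boundedness in $L^1$. By concavity, $G_T(\theta^n)$ is still maximizing. Gains are finite sums, so $G_T(\theta^n)\to G_T(\xi)$ a.s. The limit is integrable by Fatou's lemma, and hence $\xi\in\Xi$ by (F2). Thus (9) applies both along the sequence and at its limit. Fatou's lemma on the right side of (9) shows that $\xi$ is an optimal hedge.

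(a)⇒(b). Let $X=v+G_T(\xi)-H$ for an optimal hedge $\xi$. For $a\ge0$,
$$\mathbb E[u_\mu(X+a)]\ge\mathbb E[u_\lambda(X)]-(\mu-\lambda)\mathbb E[X^-]+a.$$
Hence (b) holds with $b=\mathbb E[X^-]$.

(b)⇒(c) is immediate.

(c)⇒(a). There are $\mu_n\downarrow\lambda$ with $\mu_n>\lambda$, a constant $b$, capitals $x_n\in[v,v+b(\mu_n-\lambda)]$, and $G^n\in K$ such that $X_n=x_n+G^n-H$ satisfies $\mathbb E[u_{\mu_n}(X_n)]\ge0$. Therefore
$$0\le(\mu_n-\lambda)\mathbb E[X_n^-]\le\mathbb E[u_\lambda(X_n)]\le\Phi_\lambda(x_n)\le\lambda b(\mu_n-\lambda).$$
This bounds $\mathbb E[X_n^-]$, and hence also $\mathbb E[X_n^+]=\mathbb E[u_\lambda(X_n)]+\lambda\mathbb E[X_n^-]$. Since $x_n\to v$, the sequence $(G^n)$ is maximizing and bounded in $L^1$.

Finally, let the market be $\mu$-GLO-free for some $\mu<\lambda$. For any maximizing sequence, $X_n=v+G^n-H$ satisfies
$$(\lambda-\mu)\mathbb E[X_n^-]=\mathbb E[u_\mu(X_n)]-\mathbb E[u_\lambda(X_n)]\le\Phi_\mu(v)+o(1).\tag{11}$$
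As before, the sequence is bounded in $L^1$. ∎

We now pass to continuous time and assume that $S$ is a local martingale under $\mathbb P$. Then $\mathbb P\in\mathcal P(\lambda)$ for every $\lambda\ge1$. Put $Y=v-H$, and let $\delta$ and $\xi$ be as in Theorem 2. We have
$$u_\lambda(y)=\tfrac{\lambda+1}2\,y-\tfrac{\lambda-1}2\,|y|.$$
Elements of $K$ have mean zero, so the equation $\Phi_\lambda(v)=0$ reads $(\lambda+1)\mathbb E[Y]=(\lambda-1)\delta$. It follows that
$$\mathbb E[u_\lambda(v+G-H)]=-\tfrac{\lambda-1}{2}\big(\mathbb E|Y+G|-\delta\big)\qquad\text{for all }G\in K.\tag{12}$$
Also, by (8), every stopping time $\tau$ satisfies
$$\mathbb E|G_\tau(\xi)|\le\delta+\mathbb E|Y|\le2\,\mathbb E|H-v|.\tag{13}$$

First stop the strategy at
$$\tau_k=\inf\{t:|G_t(\xi)|>k\}\wedge T.\tag{14}$$
The stopped gains are dominated by the integrable variable $k+|G_{\tau_k}(\xi)|$, so the stopped strategy is admissible. By (13) and Markov's inequality, $\mathbb P[\tau_k<T]\le2\,\mathbb E|H-v|/k$. By (8),
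$$\mathbb E|Y+G_{\tau_k}(\xi)|\le\delta+\mathbb E|H-H_{\tau_k}|\le\delta+2\,\mathbb E\big[|H|1_{\{\tau_k<T\}}\big].$$
Combine this with (12) and the inequality $u_\lambda(y+a)\ge u_\lambda(y)+a$ for $a\ge0$. We find that the stopped strategy hedges $H$ from capital $v+(\lambda-1)\mathbb E[|H|1_{\{\tau_k<T\}}]$.

Next suppose that $L\le H\le U$, where $L$ and $U$ are replicated by $\xi^L,\xi^U\in\Xi$. Their value processes are the martingales $L_t$ and $U_t$. Put $V=v+G(\xi)$ and
$$\sigma=\inf\{t\ge0:V_t\ge U_t\text{ or }V_t\le L_t\}\wedge T.$$
Split $\{\sigma<T\}$ into $E_+=\{\sigma<T,\ V_\sigma\ge U_\sigma\}$ and the remaining event $E_-$. By right-continuity, $V_\sigma\le L_\sigma$ on $E_-$. Define
$$\hat\xi=\xi1_{[0,\sigma]}+\big(\xi^U1_{E_+}+\xi^L1_{E_-}\big)1_{(\sigma,T]},\qquad \hat V=v+G(\hat\xi).$$
For all $t$,
$$|\hat V_t|\le|L_t|+|U_t|+|L_\sigma|+|U_\sigma|+|V_\sigma|.$$
The last term is integrable by (13). Hence $\hat\xi$ is admissible, and $\hat V$ is a martingale.

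On $E_+$ we have $\hat V_T-H=(V_\sigma-U_\sigma)+(U-H)\ge0$. Similarly, $\hat V_T-H\le0$ on $E_-$. Off these two $\mathcal F_\sigma$-measurable events, $\sigma=T$. Conditioning on $\mathcal F_\sigma$ and using (8), we get
$$\mathbb E|\hat V_T-H|=\mathbb E|V_\sigma-H_\sigma|\le\delta.$$
By (12), $\hat\xi$ is an optimal hedge. Together with (1) and (10), these arguments establish our main result.

**THEOREM 4** *Let $S$ be an $\mathbb R^d$-valued local martingale under $\mathbb P$. Let $\lambda\ge1$ and $H\in L^1$, and put $v=\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H]$.*

(i) *There is a strategy $\xi$ that is optimal up to stopping. For every $k>0$, with $\tau_k$ as in (14), the strategy $\xi1_{[0,\tau_k]}$ is admissible and hedges $H$ from capital*
$$v+(\lambda-1)\,\mathbb E\big[|H|1_{\{\tau_k<T\}}\big],\qquad\text{where }\ \mathbb P[\tau_k<T]\le\frac{2\,\mathbb E|H-v|}{k}.$$
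*Every maximizer in (1) satisfies (10). In particular, the maximizer is unique if $\mathbb P[v+G_T(\xi)=H]=0$.*

(ii) *If $H$ lies between two replicable claims, then it has an optimal hedge. Thus both extrema are attained in*
$$\max_{\mathbb Q\in\mathcal P(\lambda)}\mathbb E^{\mathbb Q}[H]=\min\big\{x\in\mathbb R:\ \mathbb E[u_\lambda(x+G_T(\theta)-H)]\ge0\text{ for some }\theta\in\Xi\big\}.$$

If $H\in L^p$ with $p>1$, Hölder's inequality bounds the extra capital in (i) by a multiple of $k^{-(1-1/p)}$. Part (ii) covers all bounded claims. If the prices are non-negative true martingales, it also covers every claim of at most linear growth in finitely many sampled prices. Examples are calls, baskets, and discretely monitored Asian and lookback options.

The benchmark may also misprice finitely many options that are traded at time zero.

**COROLLARY 1** *Let $S$ be a local martingale under $\mathbb P$, and let $O=(O^1,\dots,O^r)$ be option pay-offs net of their prices. Suppose that $H$ and each $O^i$ lie between two replicable claims. Suppose also that $\mathbb E^{\mathbb Q}[O]=0$ for some $\mathbb Q\in\mathcal P(\mu)$ with $1\le\mu<\lambda$. Then*
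$$\max_{\mathbb Q\in\mathcal P(\lambda),\ \mathbb E^{\mathbb Q}[O]=0}\mathbb E^{\mathbb Q}[H]=\min\big\{x:\ \mathbb E[u_\lambda(x+G+\alpha\cdot O-H)]\ge0\text{ for some }G\in K,\ \alpha\in\mathbb R^r\big\}.$$

*Proof* Discard redundant options, so that the $O^i$ are linearly independent modulo the closed space $K$. The proofs of (2) and (11) apply with $K+\operatorname{span}(O)$ in place of $K$. They show that the maximum equals the corresponding infimum, say $v'$. They also give an $L^1$-bounded maximizing sequence $G^n+\alpha^n\cdot O$ at capital $v'$.

Passing to $L^1/K$ shows that $(\alpha^n)$ is bounded. Let $\alpha$ be a cluster point. Since $u_\lambda$ is Lipschitz,
$$\sup_{G\in K}\mathbb E[u_\lambda(v'+G+\alpha\cdot O-H)]=0.$$
Thus $v'$ is the gain–loss hedging value of $H-\alpha\cdot O$ in the original market. This claim lies between two replicable claims, so Theorem 4(ii) applies. ∎

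Three examples mark the limits of these results. The first shows that the hypothesis of Theorem 1 does not by itself give an optimal hedge.

*Example 2* Consider one period, with $S_0=1$ and $S_1$ uniform on $(0,3)$. The stock has expected gain $2/3$ and expected loss $1/6$, so $\lambda^*=4$. The only element of $\mathcal Z(4)$ equals $1$ on $\{S_1>1\}$ and $4$ elsewhere. For $H=1_{\{S_1>1\}}$ and $\lambda=4$, we get $v=1/3$. By (10), an optimal hedge would satisfy $1/3+\xi(S_1-1)\ge1$ a.s. on $\{S_1>1\}$. No real number $\xi$ does so.

The second example shows that no tail condition can replace the replicable bounds in Theorem 4(ii).

*Example 3* Fix $\lambda>1$ and a summable sequence $e_n\in(0,1)$. Take $T=1$ and $S_0=2$. At time $1/2$, a fair coin selects one of two events $\Omega_0$ and $\Omega_1$, without moving the price. On $\Omega_0$ nothing further happens. On $\Omega_1$, rounds $n=1,2,\dots$ are played at the times $1-2^{-n-1}$, with the following outcomes.

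| Conditional probability | Price change | Consequence |
|---|---|---|
| $1/2$ | $-2^{-n}$ | the rounds end, and $H=0$ |
| $e_n/2$ | $+2^{-n}$ | the rounds end, and $H=2^n$ |
| $(1-e_n)/2$ | $+2^{-n}$ | the next round is played |

The filtration records these events. The price is a bounded positive martingale, and
$$h:=\mathbb E[H|\Omega_1]=1-\prod_n(1-e_n)<1.$$
Set $H=1+(1-h)/\lambda$ on $\Omega_0$. For $G\in K$ and $X=1+G-H$, a direct computation gives
$$\mathbb E[u_\lambda(X)]=-\tfrac{\lambda-1}2\,\mathbb E[X^-|\Omega_1].$$
Staking the entire wealth on a rise in each of the first $j$ rounds gives $\mathbb E[X^-|\Omega_1]\le\sum_{n>j}e_n$. Hence $\Phi_\lambda(1)=0$ and $v=1$.

An optimal hedge must therefore have $1+G\ge H$ on $\Omega_1$. If its wealth before round $n$ is $2^{n-1}$, the first two outcomes force it to stake exactly that amount. By induction, $1+G=H$ on $\Omega_1$. This contradicts $\mathbb E[1+G|\Omega_1]=1>h$, so no optimal hedge exists. Yet for any prescribed function $\varphi:\mathbb R_+\to\mathbb R_+$, the $e_n$ can be chosen so small that $\mathbb E[\varphi(H)]<\infty$.

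The last example shows that both parts of Theorem 4 can fail for a bounded claim when the benchmark is nearly a martingale measure.

*Example 4* Use the preceding market with $e_n=0$, and let $N$ be the round of the first fall. On $\Omega_1$, add a final price change of $\pm1/2$ at time $1$. Let the conditional probability of a rise be $p_N$, where $p_n\ge1/2$ increases strictly to a limit $p<1$. Take $H=1_{\Omega_0}$.

Given $\Omega_1$, the martingale measure is unique. Each element of $\mathcal Z(\lambda)$ is therefore constant on $\Omega_0$, and on $\Omega_1$ it is a multiple of
$$\eta_1=\begin{cases}p/p_N&\text{after a final rise},\\ p/(1-p_N)&\text{after a final fall}.\end{cases}$$
The infimum and supremum of $\eta_1$ are $1$ and $p/(1-p)$, and neither is attained. Thus $\lambda^*=p/(1-p)$, which is close to one when $p$ is close to $1/2$. For any $\lambda>\lambda^*$, the maximum in (1) is attained at $\eta=\lambda1_{\Omega_0}+\eta_11_{\Omega_1}$, and $v=\lambda/(\lambda+2p)$.

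Suppose that $\xi$ is optimal up to stopping, and put $V=v+G(\xi)$. By (10), $V_1=0$ on $\Omega_1$, whichever way the final move goes. Hence $V$ does not jump at time $1$, and each $V_{\tau_k}$ is $\mathcal F_{1-}$-measurable. On $\Omega_1$ we have $\mathbb E[\eta|\mathcal F_{1-}]=2p$. Since the stopped gains belong to $K$ and vanish on $\Omega_0$,
$$2p\,\mathbb E[V_{\tau_k}1_{\Omega_1}]=\mathbb E[\eta V_{\tau_k}1_{\Omega_1}]=pv.$$
Now (9) gives
$$\lambda\varepsilon_k\ge\mathbb E[(\eta-1)V_{\tau_k}1_{\Omega_1}]=\big(p-\tfrac12\big)v>0,$$
which contradicts $\varepsilon_k\to0$.

The absence of optimal hedges in these examples persists if only the losses $G_\tau(\xi)^-$ are required to be uniformly integrable. By (F1), such gains form a supermartingale under a maximizing measure. If the strategy hedged $H$ from capital $v$, we would have
$$0\le\mathbb E[u_\lambda(v+G_T(\xi)-H)]\le\mathbb E[\eta G_T(\xi)]\le0.$$
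The gains would then be a martingale under that measure, and the strategy would already be admissible.

We leave open the problem of finding a claim-by-claim criterion, like that of Theorem 3, for an arbitrary benchmark in continuous time.
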